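# Certifying Shared Gumbel Couplings on Large Alphabets: Worst-Case Calls and Alphabet-Free Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler with the right distribution at every input may still couple two inputs incorrectly. Recent work determined the cost of certifying the shared Gumbel coupling at two targets, for a fixed alphabet and probabilities bounded away from zero. We remove both restrictions and determine the worst-case call complexity at fixed confidence. Assume exact marginals at all inputs, $n\ge4$ labels, a total-variation accuracy $\rho$ below an absolute constant, and failure probability $\delta\le1/4$. Every target pair, including pairs with zero coordinates, can be certified with
$$O\big(\min\{n^{2/3}\rho^{-4/3},\ n^{1/2}\rho^{-3/2}\}\log(1/\delta)\big)$$
sampler calls, where the constant is absolute. An explicit pair shows that this order is optimal for each fixed $\delta$, even with adaptive queries and stopping. The logarithmic factor is also necessary once $n\ge\rho^{-1}\log^2(1/\delta)$. If calls are unrestricted, $O(\rho^{-2}\log(1/\delta))$ seeds suffice for every alphabet, and the explicit pair requires this order as $n\to\infty$. Thus seeds and calls, which have the same order on a fixed alphabet, separate on large ones.

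## 1 Introduction

Shared Gumbel noise ties together samples from different distributions, as in counterfactual simulation and speculative decoding (Oberst & Sontag, 2019; Daliri et al., 2025). In the second application the alphabet is a large vocabulary, and most probabilities are tiny. To check such an implementation, one needs to know how the cost of the check behaves in this regime.

Anonymous (2026) formulated the certification problem. A verifier queries reusable hidden seeds at inputs of its choice and must bound the error in the joint output law at targets $p,q$. Theorem 4.1 of that paper fixes $n\ge4$ and $\eta>0$. For distinct targets with all coordinates at least $\eta$, and sufficiently small $\rho$, the optimal numbers of seeds and calls are both
$$\Theta_{n,\eta}\big(\log(1/\delta)[\rho^{-1}+D\rho^{-4/3}]\big).\tag{1}$$
Here $D$ is the distance between the second smallest and second largest values of $\log(q_i/p_i)$. The constants and the permitted range of $\rho$ depend on $n$ and $\eta$. Growing alphabets and vanishing coordinates are left open there. The general alternative is identity testing on the $n^2$ target cells, which uses $O(n\rho^{-2}\log(1/\delta))$ calls.

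We ask how the cost grows with $n$ when the targets are arbitrary. Put
$$\Psi=\min\{n^{2/3}\rho^{-4/3},\ n^{1/2}\rho^{-3/2}\}.$$
For exact marginals, $n\ge4$, $\delta\le1/4$, and $\rho$ below an absolute constant, we prove three results.

- **A certificate for all targets.** Every pair can be certified within a deterministic budget of $O(\Psi\log(1/\delta))$ calls. The constant is independent of the alphabet and the targets.
- **A matching lower bound.** An explicit pair requires $\Omega(\Psi)$ expected calls, and $\Omega(\Psi\log(1/\delta))$ when $n\ge\rho^{-1}\log^2(1/\delta)$. At fixed confidence, the worst-case accuracy exponent therefore changes from $4/3$ to $3/2$ at $n\asymp1/\rho$.
- **Alphabet-free seed complexity.** The supremum of the optimal seed count over all alphabets and targets is $\Theta(\rho^{-2}\log(1/\delta))$.

These are worst-case laws. For a fixed alphabet and a well-conditioned pair with small $D$, (1) remains the finer statement.

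**Relation to existing work.** From Anonymous (2026) we take the model, the single-switch path, the product form of the smoothing residual, prediction followed by an audit, and the checkerboard tilt with marginal repair. The path builds on the maximum-anchor geometry of Moulton & Jiang (2018). Counting samples and queries separately also appears in the huge-object model (Goldreich & Ron, 2022).

We use optimal identity testing (Valiant & Valiant, 2017; Diakonikolas & Kane, 2016), random-sign alternatives (Paninski, 2008), and the second-moment method for mixtures (Ingster & Suslina, 2003). Perturbing many coordinates at once is familiar from gradient estimation (Spall, 1992), and complex Riesz products are classical (Salem & Zygmund, 1947). The contributions here are a probe family shared by all cells, a marginal repair that adaptive queries rarely find, and the two seed bounds.

## 2 Model, certificates, and resources

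A sampler is a jointly measurable map $F(x,U)\in[n]$, where $x$ belongs to the simplex $\Delta_{n-1}$ and $U$ is a hidden seed. Write $X_x=F(x,U)$. Every sampler in this paper satisfies the exact-marginal promise
$$\Pr_F(X_x=i)=x_i\qquad(x\in\Delta_{n-1},\ i\in[n]).\tag{2}$$
A nonzero nonnegative vector used as an input stands for its normalization. The reference sampler uses independent unit exponentials $E_1,\dots,E_n$ and returns
$$G_x=\arg\min_{i:x_i>0}E_i/x_i .$$
For known targets $p,q$, let $\mu_F$ be the law of $(X_p,X_q)$. Put $g=\mu_G$ and $d(F)=\mathrm{TV}(\mu_F,g)$. A *certificate* is a verifier whose report $\widehat B\in[0,1]$ satisfies
$$\Pr_F\{d(F)\le\widehat B\}\ge1-\delta\quad\text{for all }F,\qquad \Pr_G\{\widehat B\le\rho\}\ge1-\delta .$$

Different seeds are independent, and the verifier sees only output labels. It may use private randomness, choose any inputs adaptively, return to earlier seeds, and stop at any time. A run that never stops counts as the report $1$.

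The three optimal resources are the expected number $\mathcal S$ of seeds opened under $G$, the expected number $\mathcal C$ of calls under $G$, and a deterministic call cap $\mathcal C_{\rm cap}$ valid for every sampler. They satisfy $\mathcal S\le\mathcal C\le\mathcal C_{\rm cap}$. Computation between calls is not counted. The letters $c,C$ denote positive absolute constants whose values may change.

## 3 Worst-case call complexity

For $n\ge4$, choose disjoint label sets $I_0,I_1,J_0,J_1$ of size $M=\lfloor n/4\rfloor$, and define
$$p^*_l=1/n,\qquad q^*_l\propto 1+4\cdot\mathbf 1\{l\in J_0\cup J_1\}.\tag{3}$$
All coordinates lie in $[1/(5n),5/n]$, and $D=\log5$.

**Theorem 3.1 (Calls on arbitrary alphabets).** *There are absolute constants $c,C,\rho_0>0$ such that the following hold under (2), for $n\ge4$, $0<\rho\le\rho_0$, and $0<\delta\le1/4$.*

1. *Every pair $p,q\in\Delta_{n-1}$ has $\mathcal C_{\rm cap}\le C\Psi\log(1/\delta)$.*
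2. *The pair (3) has $\mathcal C\ge c\Psi$. If $n\ge\rho^{-1}\log^2(1/\delta)$, it has $\mathcal C\ge c\Psi\log(1/\delta)$.*

In particular, at fixed confidence, allowing tiny or zero coordinates changes the worst-case cost by at most a constant factor. Appendices A and B prove the upper bound, and Appendix C proves the lower bound. We outline the arguments here.

### 3.1 Why there are two regimes

The path $\max(p,e^{-u}q)$ reduces the problem to pairs with bounded ratios. For such a pair, write $Y_i=\mathbf 1\{X_p=i\}$ and $Y'_j=\mathbf 1\{X_q=j\}$. Let $\varphi_i,\psi_j$ be versions of these indicators smoothed at bandwidth $h$. Then
$$Y_iY'_j=\big[\varphi_iY'_j+Y_i\psi_j-\varphi_i\psi_j\big]+(Y_i-\varphi_i)(Y'_j-\psi_j).$$

The marginal promise fixes the mean of the bracket, provided the sampler answers certain random probes as a race would. We perturb all labels simultaneously, so one probe family serves every cell. Every signed sum of the brackets is represented, up to a rare error, by a payoff bounded by $C\sqrt n/h$. The verifier need not know the signs, because it only tests consistency of the probes.

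On the cells we test, the last product is nonzero with reference probability $O(h^2)$. A sparse identity test handles it. The two costs are
$$\frac{\sqrt n}{h\rho}\qquad\text{and}\qquad\frac{nh^2}{\rho^2}+\frac1\rho .$$
Balancing them gives $h\asymp(\rho/\sqrt n)^{1/3}$ and the first term of $\Psi$. When $h^2\le c\rho$, it is enough to check that the residual is rare, at cost $O(1/\rho)$. Taking $h\asymp\sqrt\rho$ gives the second term.

### 3.2 Hiding the marginal repair

The hard sampler places a width-$w$ checkerboard with an independent hidden sign in each of order $n^2$ cells. Detecting this tilt takes order $nw^2/\rho^2$ seeds.

The tilt also disturbs auxiliary marginals, so some answers must be changed. A change has probability at most of order $\rho w$. Cancellation among the signs lowers this to $\rho w/\sqrt n$ unless the query is correlated with them. A posterior calculation shows that an adaptive verifier with few calls cannot achieve enough correlation. The resulting bounds match the two costs above.

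## 4 Alphabet-free seed complexity

**Theorem 4.1 (Seeds on arbitrary alphabets).** *There are absolute constants $c,C,\rho_0>0$ such that the following hold under (2), for $0<\rho\le\rho_0$ and $0<\delta\le1/4$.*

1. *For every $n$ and all $p,q\in\Delta_{n-1}$, $\mathcal S\le C\rho^{-2}\log(1/\delta)$.*
2. *For all $n$ sufficiently large in terms of $\rho$ and $\delta$, the pair (3) has $\mathcal S\ge c\rho^{-2}\log(1/\delta)$.*

The certificate compares the current winner with every subset of its rivals, so its calls per seed are exponential in $n$. At fixed $\rho$ and $\delta$, the two theorems give $\mathcal C/\mathcal S\asymp\sqrt n$ for the pair (3).

For the lower bound, a tilt of size $\rho$ changes a label's probability by a relative amount of order $\rho z$, where $z$ depends on the input. A second tilt subtracts a multiple of $z^2$. The excess is then $O(\rho^2)$ at all inputs together, and a single branch of that probability repairs it. The same square-root relation underlies Glaeser's inequality (Glaeser, 1963). Appendix D proves both parts.

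## 5 Discussion

Known marginals reduce the dependence on the alphabet from the $n$ of direct testing to $\sqrt n$ calls at fixed accuracy, and they remove it from the seed count.

Three questions remain open: the optimal cost for each individual pair on a large alphabet, the exact confidence dependence of calls when $n<\rho^{-1}\log^2(1/\delta)$, and the optimal seed count for intermediate $n$. We do not treat approximate marginals or running time.

## A Reduction to pairs with bounded ratios

### A.1 Tests

A *test against* a class of samplers accepts $G$ with probability at least $2/3$ and accepts each member of the class with probability at most $1/3$. Majority vote over $O(\log(1/\gamma))$ runs lowers both errors to $\gamma$. Hence tests against a bounded number of classes combine into a test against their union. A test against $\{d(F)>\rho\}$, amplified to error $\delta$, gives a certificate: report $\rho$ on acceptance and $1$ otherwise.

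Suppose an event determined by one seed and private coins has reference probability at most $\epsilon$. By Chebyshev's inequality, $O(1/\epsilon)$ seeds give a test against samplers that assign it probability at least $2\epsilon$. We call this a *frequency test*.

We also use the following theorem (Valiant & Valiant, 2017; Diakonikolas & Kane, 2016, Proposition 2.7). For any known law on $m$ points, $O(\sqrt m/\epsilon^2)$ samples distinguish it from all laws at $\ell^1$ distance at least $\epsilon$, with success probability $2/3$.

**Lemma A.1 (Sparse identity test).** *Let $\nu$ be a known law on $m$ symbols and one blank, with nonblank mass $\sigma$. Then $O(\sqrt m\,\sigma/\epsilon^2+1/\epsilon)$ samples distinguish $\nu$ from all $\nu'$ with $\|\nu'-\nu\|_1>\epsilon$. If $\sigma\le\epsilon/8$, then $O(1/\epsilon)$ samples suffice.*

*Proof.* Let $\sigma'$ be the nonblank mass of $\nu'$. The distance is at most $2\max(\sigma,\sigma')$, so a frequency test handles $\sigma\le\epsilon/8$.

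Otherwise, $O(\sigma/\epsilon^2)$ samples detect $|\sigma'-\sigma|>\epsilon/16$. In the remaining case $\sigma'\ge\sigma/2$. The laws $\bar\nu,\bar\nu'$ conditioned on a nonblank symbol satisfy
$$\|\nu'-\nu\|_1\le2|\sigma'-\sigma|+\sigma\|\bar\nu'-\bar\nu\|_1 ,$$
so they differ by more than $\epsilon/(2\sigma)$. The cited test needs $O(\sqrt m\,\sigma^2/\epsilon^2)$ nonblank samples. These are supplied, with arbitrarily high constant probability, by $O(\sqrt m\,\sigma/\epsilon^2)$ draws. □

### A.2 Paths and near ties

The next two race facts appear in Appendix B of Anonymous (2026), the second in a slightly different form.

**Lemma A.2.** *Along $x(u)=\max(p,e^{-u}q)$, the reference output is $G_q$ below a random threshold and $G_p$ above it. Also, if $x\le x'$ coordinatewise, then $\Pr(G_x=G_{x'})\ge\sum_lx_l/\sum_lx'_l$.*

*Proof.* The first claim follows from
$$\min_lE_l/x_l(u)=\min\{\min_lE_l/p_l,\ e^u\min_lE_l/q_l\}.$$
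For the second, the events $\{E_l/x_l<E_k/x'_k\text{ for all }k\ne l\}$ are disjoint and force agreement. Their probabilities are at least $x_l/\sum_kx'_k$. □

Call $(P,Q)$ a *local pair* if the two probability vectors have the same support and $r_l=Q_l/P_l\in[1/e,e]$ on it. Labels outside this support receive zero weight in all queries for the pair and are ignored. Define
$$\mathcal A=\{(i,j):r_i<r_j\},\qquad \pi=\sum_{(i,j)\in\mathcal A}P_iP_j,$$
$$a_l=\log(E_l/P_l),\qquad b_l=\log(E_l/Q_l),\qquad a_*=\min_la_l,\qquad b_*=\min_lb_l.$$
If $G_P=i\ne j=G_Q$, then $a_i<a_j$ and $b_j<b_i$, so $(i,j)\in\mathcal A$. Since $|a_l-b_l|\le1$, every label with $b_l\le b_*+1$ has $a_l\le a_*+3$.

**Lemma A.3 (Near ties).** *Let $A$ be a set of at most six labels. Require each of $k\ge0$ linearly independent differences $a_l-a_{l'}$, with $l,l'\in A$, to lie in a fixed interval of length at most $2h$. The reference probability that these conditions hold and $\max_{l\in A}a_l\le a_*+3$ is at most $Ch^k\prod_{l\in A}P_l$.*

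*Proof.* Put $T=\exp(\max_{l\in A}a_l)$. On the event, every label has $e^{a_l}\ge e^{-3}T$. The density of $(a_l)_{l\in A}$, multiplied by the probability of this condition for the other labels, is at most
$$\Big(\prod_{l\in A}P_l\Big)T^{|A|}\exp(-e^{-3}T).$$
Integration over a common shift of the coordinates gives $C\prod_{l\in A}P_l$. Their differences lie in $[-3,3]$ and occupy volume $O(h^k)$. □

### A.3 From local tests to the upper bounds

For any pair, write $d_{\rm off}(F)=\sum_{i\ne j}|\mu_F(i,j)-g(i,j)|$. The two tables have equal row sums, so $d(F)\le d_{\rm off}(F)$.

**Proposition A.4 (Local tests).** *For each local pair and $0<\epsilon\le1$, there are tests against $\{d_{\rm off}>\epsilon\}$ with the following deterministic bounds:*

1. *$C\big[\sqrt n/\epsilon+\min\{\pi^{1/3}n^{2/3}\epsilon^{-4/3},\ \pi^{1/2}n^{1/2}\epsilon^{-3/2}\}\big]$ calls;*
2. *$C[1/\epsilon+\pi/\epsilon^2]$ seeds.*

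If $\pi=0$, then $P=Q$ and there is nothing to test. For $\pi>0$, the two parts are proved in Appendix B and Section D.1.

*Proof of part 1 of Theorems 3.1 and 4.1.* Put $K=\lceil2\log(1/\rho)\rceil$. For $-K\le k<K$, let $(P^k,Q^k)$ be the normalizations of $(x(k+1),x(k))$. This is a local pair because $x(k+1)\le x(k)\le e\,x(k+1)$.

For $k\ge0$, all labels with $q_l\le e^kp_l$ have the same ratio in this pair. The others have $P^k$-mass at most $e^{-k}$, since their unnormalized weights are at most $e^{-k}q_l$ and the total weight is at least one.

For $k<0$, all labels with $q_l\ge e^{k+1}p_l$ have the same ratio. The others have unnormalized weights $p_l$, and the total weight is at least $e^{-k-1}$. In both cases every member of $\mathcal A$ contains one of the other labels. Thus
$$\pi_k\le e^{1-|k|}.\tag{4}$$

Call a seed *regular* if $X_{x(-K)},\dots,X_{x(K)}$ starts at $X_q$, ends at $X_p$, and changes at most once. On a regular seed, for $i\ne j$,
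$$\mathbf 1\{X_p=i,X_q=j\}=\sum_k\mathbf 1\{X_{P^k}=i,X_{Q^k}=j\}.$$
On any seed, the two sides differ by at most $2K+1$ in $\ell^1$. Hence
$$d(F)\le\sum_kd^{\,k}_{\rm off}(F)+(2K+1)\big[\Pr_F(\text{irregular})+\Pr_G(\text{irregular})\big].$$

Set $\zeta=\rho/(6(2K+1))$ and $\epsilon_k=\rho/(8(1+k^2))$, so that $\sum_k\epsilon_k<\rho/2$. Lemma A.2 gives $\Pr_G(\text{irregular})\le2e^{-K}\le\zeta$ for small $\rho$. If $d(F)>\rho$, then either $\Pr_F(\text{irregular})>2\zeta$ or $d^{\,k}_{\rm off}(F)>\epsilon_k$ for some $k$.

Run a frequency test for irregularity with error $1/30$, and run the test for piece $k$ with error $1/(30(1+k^2))$. Accept if all accept. The frequency test uses $O(K^2/\rho)$ calls. Amplification multiplies the cost of piece $k$ by $O(\log(2+|k|))$.

By (4), the terms involving $\pi_k$ form convergent series. The totals are
$$C\big[\sqrt n\,K^4/\rho+\Psi\big]\ \text{calls},\qquad\text{or}\qquad C\big[K^4/\rho+\rho^{-2}\big]\ \text{seeds}.$$
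The first terms are absorbed because $K^4\le C\rho^{-1/3}$ and $\Psi\ge\sqrt n\,\rho^{-4/3}$. Amplification to error $\delta$ finishes the proof. □

## B The local test with few calls

### B.1 Splitting the labels

Off-diagonal cells outside $\mathcal A$ have reference probability zero. A frequency test handles samplers that give them mass at least $\epsilon/2$. It remains to detect $\sum_{\mathcal A}|\mu_F-g|>\epsilon/2$.

Assign each label independently and uniformly to a set $I$ or a set $J$. Put $\mathcal B=\mathcal A\cap(I\times J)$, and let $\|\cdot\|_{\mathcal B}$ be the $\ell^1$ norm on these cells. The fraction of the discrepancy on $\mathcal A$ that falls in $\mathcal B$ lies in $[0,1]$ and has mean $1/4$. It is therefore at least $1/8$ with probability at least $1/7$.

Using a constant number of independent partitions and rescaling $\epsilon$, it suffices to test against $\|\mu_F-g\|_{\mathcal B}>\epsilon$ for a fixed partition.

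### B.2 Shared probes and their prediction

Fix $0<h\le1$. Independently draw a type $k\in\{1,2,3\}$, a number $u\in[-2,2]$, and a vector $v\in[0,1]^n$, all uniformly. Set
$$\alpha_l=hv_l\mathbf 1\{l\in I,\ k\ne2\},\qquad \beta_l=hv_l\mathbf 1\{l\in J,\ k\ne1\}.$$
The *probe* is the input with weights
$$\max\{P_le^{\alpha_l},\ Q_le^{\beta_l-u}\}.\tag{5}$$
If the answer is $l$, record $O=(\mathsf Q,l)$ when the second term of (5) is strictly larger at $l$, and $O=(\mathsf P,l)$ otherwise. Under $G$, almost surely,
$$O=\begin{cases}(\mathsf Q,\arg\min(b-\beta)),&u<\min(a-\alpha)-\min(b-\beta),\\(\mathsf P,\arg\min(a-\alpha)),&\text{otherwise.}\end{cases}\tag{6}$$

We next define a pilot for an arbitrary sampler. It has countably many possible inputs, so by (2) all its answers almost surely have positive weight.

1. Start a list $N_P=\{X_P\}$. While labels remain, query $P$ with the listed labels removed, obtaining $l$. Then query the two-label input with weights $P_{X_P}$ and $e^hP_l$. Append $l$ if it wins, and stop otherwise.
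2. Put $\hat a_{X_P}=0$. For any other listed label $l$, define $\hat a_l\in[0,h]$ as the limit of bisection with two-label weights $P_{X_P}$ and $e^yP_l$. An answer $l$ selects the half below $y$.
3. Define $N_Q$ and $\hat b_l$ in the same way from $Q$.
4. If $X_P=X_Q=l$, put $\hat t=\log r_l$. Otherwise define $\hat t\in[-1,1]$ by bisection with two-label weights $P_{X_P}$ and $e^{-y}Q_{X_Q}$. An answer $X_Q$ selects the half above $y$.

These objects depend only on the seed. Under $G$, the lists contain exactly the labels within $h$ of the respective minima, and
$$\hat a_l=a_l-a_*,\qquad \hat b_l=b_l-b_*,\qquad \hat t=a_*-b_*.$$

For every sampler, define
$$\Phi_P=\max_{l\in N_P}\big(v_l\mathbf 1\{l\in I\}-\hat a_l/h\big),\qquad \Phi_Q=\max_{l\in N_Q}\big(v_l\mathbf 1\{l\in J\}-\hat b_l/h\big).$$
Both lie in $[0,1]$. Let $i(v)$ and $j(v)$ be the maximizers, breaking ties first in favor of $X_P$ and $X_Q$, respectively, and then by index. Put
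$$\hat t_k=\hat t-h\Phi_P\mathbf 1\{k\ne2\}+h\Phi_Q\mathbf 1\{k\ne1\}\in[-2,2].$$
The prediction $\widehat O$ is $(\mathsf Q,j(v))$ if $u<\hat t_k$, and $(\mathsf P,i(v))$ otherwise. In this rule, replace $j(v)$ by $X_Q$ for type 1 and $i(v)$ by $X_P$ for type 2. By (6), $\widehat O=O$ almost surely under $G$.

**Lemma B.1 (Constant expected cost).** *The two lists, $i(v)$, $j(v)$, and $\widehat O$ can be determined exactly with an almost surely finite number of calls. Under $G$, the expected number is $O(1)$.*

*Proof.* Let $L=|N_P|+|N_Q|$. Building the lists costs $O(L)$ calls. Afterwards, advance every bisection by one step per round, stopping when the required comparisons are decided.

The only candidates for $i(v)$ are $X_P$ and the labels in $N_P\cap I$. Each comparison between two candidates therefore involves a uniform coordinate of $v$. Given the seed, it is undecided after $m$ rounds with probability $O(2^{-m})$. The same holds for $j(v)$ and for the comparison of $u$ with $\hat t_k$.

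There are $O(L^2)$ comparisons, so the expected number of rounds is $O(1+\log L)$. The conditional expected cost is $O(L^2)$.

Under $G$, given $G_P$ and $a_*$, the other labels enter $N_P$ independently, with probabilities summing to at most $(e^h-1)e^{a_*}$. The variable $e^{a_*}$ is a unit exponential. The same reasoning applies to $N_Q$, so $\mathbb E_GL^2=O(1)$. □

### B.3 Bounded weights for all signs

Let $\Lambda(y)=4\min(y,1-y)$, which has integral one on $[0,1]$, and let $\xi_l=\operatorname{sign}(v_l-1/2)$. For $i\in I$ and $j\in J$, define
$$\varphi_i=\mathbb E_v[\Lambda(v_i)\mathbf 1\{i(v)=i\}],\qquad \psi_j=\mathbb E_v[\Lambda(v_j)\mathbf 1\{j(v)=j\}].$$
Each family is nonnegative and has sum at most two. Almost everywhere, $\partial\Phi_P/\partial v_i=\mathbf 1\{i(v)=i\}$. Integration by parts gives
$$\varphi_i=4\,\mathbb E_v[\xi_i\Phi_P].\tag{7}$$
The linear weight $4\sum_i\sigma_i\xi_i$ therefore recovers $\sum_i\sigma_i\varphi_i$, but it can be of order $n$. The next lemma replaces it by a weight of order $\sqrt n$.

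**Lemma B.2 (Bounded weights).** *For each $\sigma\in[-1,1]^I$, there is a mean-zero function $\gamma_\sigma$ of $v_I$, not depending on the seed, such that $|\gamma_\sigma|\le C\sqrt n$ and*
$$\Big|\mathbb E_v[\gamma_\sigma\Phi_P]-\sum_{i\in I}\sigma_i\varphi_i\Big|\le C\,\mathbf 1\{|N_P\cap\operatorname{supp}\sigma|\ge5\}.$$
*The corresponding statement holds for $J,\Phi_Q,\psi,N_Q$.*

*Proof.* Put $z_0=1/(4\sqrt n)$ and
$$\Pi_z=\prod_{l\in I}(1+\sqrt{-1}\,z\sigma_l\xi_l),\qquad \gamma_\sigma=\frac43\Big(\frac{4\operatorname{Im}\Pi_{z_0}}{z_0}-\frac{\operatorname{Im}\Pi_{2z_0}}{2z_0}\Big).$$
For $z\in\{z_0,2z_0\}$ we have $\mathbb E\Pi_z=1$ and $|\Pi_z|\le(1+z^2)^{n/2}\le e^{1/8}$. This proves the assertions about the mean and the size.

In the expansion of $\gamma_\sigma$, even degrees are absent and degree three cancels. What remains is $4\sum_l\sigma_l\xi_l$, together with multiples of $\prod_{l\in S}\sigma_l\xi_l$ for $|S|\ge5$. Such a product is orthogonal to $\Phi_P$ unless $S\subseteq N_P\cap\operatorname{supp}\sigma$. By (7), the error vanishes when this set has at most four elements.

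For the general bound, write
$$1-\Phi_P=\int_0^1\prod_{l\in I}\mathbf 1\{v_l\le y_l\}\,dy,$$
where $y_l=\min(1,y+\hat a_l/h)$ for $l\in N_P$ and $y_l=1$ otherwise. With $m_l=\min(y_l,1-y_l)$, independence gives
$$\mathbb E_v[\Pi_z(1-\Phi_P)]=\int_0^1\prod_{l\in I}(y_l-\sqrt{-1}\,z\sigma_lm_l)\,dy .$$
Set $d_l=(1-y_l)/2$. Since $z\le1/2$, the $l$th factor has modulus at most $1-d_l$ and differs from $y_l$ by at most $2zd_l$. Telescoping against the real product $\prod_ly_l$ bounds the absolute imaginary part of the integrand by
$$2z\sum_ld_l\prod_{l'\ne l}(1-d_{l'})\le2z .$$
The last inequality holds because the sum is the probability that exactly one of a family of independent events occurs. Thus $|\mathbb E_v[\gamma_\sigma\Phi_P]|\le C$. Finally, $|\sum_i\sigma_i\varphi_i|\le2$. □

For $(i,j)\in\mathcal B$, define the residual
$$R_{ij}=(\mathbf 1\{X_P=i\}-\varphi_i)(\mathbf 1\{X_Q=j\}-\psi_j).$$
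Call a seed *crowded* if $N_P\times N_Q$ meets $\mathcal B$ and one of the lists has at least five labels.

**Proposition B.3 (Discrepancy bound).** *There is an absolute constant $C_1$ such that every sampler satisfies*
$$\|\mu_F-g\|_{\mathcal B}\le\|\mathbb E_FR-\mathbb E_GR\|_{\mathcal B}+C_1\Big[\Pr_F(\text{crowded})+\Pr_G(\text{crowded})+\frac{\sqrt n}{h}\Pr_F(O\ne\widehat O)\Big].$$

*Proof.* Let $s_{ij}$ be the sign of $\mu_F(i,j)-g(i,j)$ on $\mathcal B$, and zero elsewhere. Define a payoff $f=f_{k,v}$ on tagged outputs as follows, with value zero in all other cases.

| Type | Output | Payoff |
|---|---|---|
| 1 | $(\mathsf Q,j)$, $j\in J$ | $\gamma_{s_{\cdot j}}(v_I)$ |
| 2 | $(\mathsf P,i)$, $i\in I$ | $\gamma_{s_{i\cdot}}(v_J)$ |
| 3 | $(\mathsf Q,j)$, $j\in J$ | $-\Lambda(v_j)\gamma_{s_{\cdot j}}(v_I)$ |

Fix the seed. Averaged over $u$, the predicted tag is $\mathsf Q$ with probability $(2+\hat t_k)/4$. The weights have mean zero, and $v_I,v_J$ are independent. The means of $f(\widehat O)$ for the three types are therefore $-h/4$ times
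$$\sum_{j\in J}\mathbf 1\{X_Q=j\}\mathbb E_v[\gamma_{s_{\cdot j}}\Phi_P],\qquad \sum_{i\in I}\mathbf 1\{X_P=i\}\mathbb E_v[\gamma_{s_{i\cdot}}\Phi_Q],\qquad -\sum_{j\in J}\psi_j\mathbb E_v[\gamma_{s_{\cdot j}}\Phi_P].$$
Only listed labels contribute to these sums. Lemma B.2 yields
$$-\frac{12}{h}\mathbb E_{k,u,v}f(\widehat O)=\sum_{\mathcal B}s_{ij}\big(\mathbf 1\{X_P=i,X_Q=j\}-R_{ij}\big)+O(\mathbf 1\{\text{crowded}\}).\tag{8}$$

The probe is independent of the seed, so (2) gives $\mathbb E_Ff(O)=\mathbb E_Gf(O)=\mathbb E_Gf(\widehat O)$. Also,
$$|\mathbb E_Ff(O)-\mathbb E_Ff(\widehat O)|\le C\sqrt n\Pr_F(O\ne\widehat O).$$
Subtracting the expectations of (8) under $F$ and $G$ proves the claim. □

### B.4 The residual is rare

Call a cell $(i,j)\in\mathcal B\cap(N_P\times N_Q)$ *resolved* if
$$\big(X_P=i\text{ and }N_P\subseteq\{i,j\}\big)\qquad\text{or}\qquad\big(X_Q=j\text{ and }N_Q\subseteq\{i,j\}\big).$$
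In the first case $i(v)=i$ for all $v$, because $j\in J$ is not boosted on the $P$ side. Then $\varphi_i=1$ and $R_{ij}=0$. The second case is symmetric. This cancellation is the reason for splitting the labels.

Call a seed *active* if it has an unresolved cell in $\mathcal B\cap(N_P\times N_Q)$. For every sampler, $R=0$ on inactive seeds.

**Lemma B.4.** *We have $\Pr_G(\text{active})\le C\pi h^2$ and $\Pr_G(\text{crowded})\le C\pi h^4$.*

*Proof.* Under $G$, all listed labels have $a_l\le a_*+3$. Suppose $(i,j)$ is unresolved. Then $N_P\ne\{i\}$ and $N_Q\ne\{j\}$. If both lists equalled $\{i,j\}$, we would have $G_P=j$ and $G_Q=i$, contradicting $r_i<r_j$.

There are consequently $l\in N_P\setminus\{i\}$ and $l'\in N_Q\setminus\{j\}$ with $(l,l')\ne(j,i)$. The conditions $|a_l-a_i|\le h$ and $|b_{l'}-b_j|\le h$ constrain two linearly independent differences. Apply Lemma A.3 to $\{i,j,l,l'\}$. Summing over labels other than $i,j$, and then over $(i,j)\in\mathcal A$, gives $C\pi h^2$.

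On a crowded seed, choose a cell $(i,j)\in\mathcal B\cap(N_P\times N_Q)$. There are four labels in $N_P\setminus\{i\}$ or four in $N_Q\setminus\{j\}$. They give four independent constraints, and the same summation gives $C\pi h^4$. □

We encode the residual by one random symbol. On an inactive seed, output a blank. On an active seed, draw $v$ and use two independent fair coins to choose
$$(i,\omega)\in\{(X_P,1),\ (i(v),-\Lambda(v_{i(v)}))\},\qquad (j,\omega')\in\{(X_Q,1),\ (j(v),-\Lambda(v_{j(v)}))\}.$$
If $(i,j)\in\mathcal B$, output $(i,j,\operatorname{sign}(\omega\omega'))$ with probability $|\omega\omega'|/4$. In all other cases output a blank.

Let $\nu_F$ be the law of the symbol. Independence of $v_I$ and $v_J$ gives $\nu_F(i,j,+)-\nu_F(i,j,-)=\mathbb E_FR_{ij}/16$. Hence
$$\|\mathbb E_FR-\mathbb E_GR\|_{\mathcal B}\le16\|\nu_F-\nu_G\|_1.\tag{9}$$
The law $\nu_G$ is known. It has at most $2n^2$ nonblank symbols and nonblank mass at most $C\pi h^2$.

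### B.5 Bandwidth and the call cap

*Proof of Proposition A.4(1).* For a small absolute $c_0\le1$, take
$$h=c_0\min\Big\{1,\ \max\big\{(\epsilon/(\pi\sqrt n))^{1/3},\ (\epsilon/\pi)^{1/2}\big\}\Big\}.$$
Then either $\pi h^2\le c_0^2\epsilon$ or $\pi h^3\le c_0^3\epsilon/\sqrt n$. In both cases Lemma B.4 gives $\Pr_G(\text{crowded})\le\epsilon/(8C_1)$ for sufficiently small $c_0$.

By Proposition B.3 and (9), a discrepancy exceeding $\epsilon$ forces one of
$$\Pr_F(O\ne\widehat O)>\frac{\epsilon h}{4C_1\sqrt n},\qquad \Pr_F(\text{crowded})>\frac{\epsilon}{4C_1},\qquad \|\nu_F-\nu_G\|_1>\frac{\epsilon}{64}.$$
Frequency tests detect the first two with $O(\sqrt n/(h\epsilon))$ seeds. For the third, apply Lemma A.1. If $\pi h^2\le c_0^2\epsilon$, it needs $O(1/\epsilon)$ seeds. Otherwise it needs
$$O(n\pi h^2/\epsilon^2+1/\epsilon)=O(\sqrt n/(h\epsilon)).$$

Amplify each test to error $1/20$. By Lemma B.1, their total expected reference cost is $O(\sqrt n/(h\epsilon))$ calls. Stop and reject before exceeding twenty times this bound. Markov's inequality shows that this adds at most $1/20$ to the reference error, and stopping cannot increase any acceptance probability. Substituting $h$ gives the stated cap. □

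## C The adaptive lower bound for calls

Use the targets (3). Write $T_l=nE_l$, and call label $l$ *marked* if $T_l\le4$.

### C.1 Checkerboards with hidden signs

For $0<w\le1$, put
$$\chi_k(y,y')=\operatorname{sign}(y'-y)\,\mathbf 1\{y,y'\in[k,k+1],\ |y-y'|<w\}.$$
For $(i,j)\in I_0\times J_0$, let $K_{ij}(E)=0$ unless the marked labels are exactly $i,i',j,j'$ for some $i'\in I_1$ and $j'\in J_1$. In that case set
$$K_{ij}=\chi_1(T_i,T_{i'})\,\chi_3(T_j,T_{j'})\,e^{(T_i+T_{i'}+T_j+T_{j'}-16)/n}.$$
These functions have disjoint supports and absolute value at most one. On the support, $G_{p^*}$ is whichever of $i,i'$ has the smaller clock. Likewise $G_{q^*}$ is whichever of $j,j'$ has the smaller clock, since $4/5<1$.

Fix the four labels and integrate out the others. The signed measure $K_{ij}\,d\Pr_G$ then has Lebesgue density $e^{-4}n^{-4}\chi_1\chi_3$ in the four clocks. Therefore
$$\mathbb E_GK_{ij}=0,\qquad \kappa:=\mathbb E_GK_{ij}^2\le Cw^2/n^2,$$
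$$\mathbb E_G\big[K_{ij}\mathbf 1\{G_{p^*}=i,G_{q^*}=j\}\big]=e^{-4}M^2n^{-4}(w-w^2/2)^2.\tag{10}$$
No other cell of $I_0\times J_0$ meets the support of $K_{ij}$.

For a sign matrix $s\in\{\pm1\}^{I_0\times J_0}$ and $0<\theta\le1/2$, tilt the clocks by the density $1+H_s$, where $H_s=\theta\sum s_{ij}K_{ij}$. By (10), the target table moves by at least $c\theta w^2$ in total variation.

**Lemma C.1 (Conditional marginal defects).** *For $x\in\Delta_{n-1}$, a label $l$ with $x_l>0$, and $\tau>0$, let*
$$\Gamma_{ij}(x,l,\tau)=\mathbb E_G[K_{ij}\mid G_x=l,\ E_l/x_l=\tau].$$
*Then*
$$|\Gamma_{ij}|\le Cw^3\big(n^{-2}+n^{-1}\mathbf 1\{l\in\{i,j\},\ n\tau x_l\le4\}\big).\tag{11}$$
*In particular, the entrywise norms satisfy $\|\Gamma\|_1\le Cw^3$ and $\|\Gamma\|_2\le Cw^3/\sqrt n$.*

*Proof.* Under the conditioning, $T_l=n\tau x_l$. The other clocks are independent, and $T_k$ has density $n^{-1}e^{\tau x_k}e^{-y/n}$ on $y>n\tau x_k$. Label $k$ can be marked only if $\tau x_k\le4/n\le1$. After multiplication by the factor $e^{y/n}$ in $K_{ij}$, its density is then a constant at most $e/n$ on a half-line.

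For any thresholds $y_0,y_0'$,
$$\Big|\iint\chi_k(y,y')\mathbf 1\{y>y_0,\ y'>y_0'\}\,dy\,dy'\Big|\le w^2/2 .$$
Indeed, the region where both coordinates exceed $\max(y_0,y_0')$ cancels by antisymmetry. The remaining support lies in a triangle of area $w^2/2$. If one coordinate is fixed instead, the integral over the other is at most $2w$ in absolute value.

The probability that all labels outside a given quadruple are unmarked is a separate factor at most one. A quadruple not containing $l$ thus contributes at most $Cw^4/n^4$. A quadruple containing $l$ contributes at most $Cw^3/n^3$, and contributes only if $l$ is marked.

There are $M^2$ quadruples for a given cell. Unless $l\in\{i,j\}$, at most $M$ of them contain $l$. Summation proves (11). □

### C.2 Exact marginals at every input

Define a sampler $F_s$ whose seed consists of the tilted clocks and two independent uniforms $U,U'$. At input $x$, compute
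$$l=G_x,\qquad \tau=E_l/x_l,\qquad \eta=\theta\langle s,\Gamma(x,l,\tau)\rangle .$$
Here $|\eta|\le1/2$, and $(l,\tau)$ has density $x_le^{-\tau}(1+\eta)$ under the tilt. Return $l$ unless $U<\eta_+/(1+\eta)$. The retained mass of label $l$ is
$$m_l=\int_0^\infty x_le^{-\tau}\min(1,1+\eta)\,d\tau\le x_l .$$
When the answer is not retained, use $U'$ for inverse-CDF sampling with weights $x_l-m_l$.

The total discarded mass equals $\sum_l(x_l-m_l)$, so $F_s$ satisfies (2). The construction is jointly measurable. A repair occurs only if $U<|\eta|$, and Lemma C.1 gives $|\eta|\le C\theta w^3$. There are therefore absolute $c_1,w_0>0$ such that
$$d(F_s)\ge c_1\theta w^2\qquad\text{for all }s\text{ and all }w\le w_0.$$
Choose
$$w=\max\{(\rho/\sqrt n)^{1/3},\ (4\rho/c_1)^{1/2}\},\qquad \theta=2\rho/(c_1w^2).\tag{12}$$
For sufficiently small absolute $\rho_0$, these choices satisfy $w\le w_0$, $\theta\le1/2$, and $d(F_s)\ge2\rho$.

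### C.3 Adaptive queries rarely meet the repair

Consider the following *unrepaired experiment*. Draw $s$ uniformly, and then draw $E^1,\dots,E^N$ independently with density $1+H_s$. Run the verifier for at most $N$ calls, answering with the race winners. Write $\mathbb P,\mathbb E$ for probability and expectation in this experiment. Let $\eta_t$ be the largest value of $|\eta|$ among the queries to seed $t$, or zero if there are none.

**Lemma C.2.** *If $N\theta^2\kappa\le1/n$, the joint law of the clocks is within total variation $1/10$ of its reference law, and*
$$\mathbb E\sum_{t\le N}\eta_t\le CN\theta w^3/\sqrt n .$$

*Proof.* For independent uniform sign matrices $s,s'$, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E_{s,s'}(1+\theta^2\kappa\langle s,s'\rangle)^N\le\exp(N^2\theta^4\kappa^2M^2/2)\le e^{1/32}.$$
The first claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

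Let $\mathcal F$ be generated by all the clocks and the verifier's coins. Every query and its matrix $\Gamma$ are $\mathcal F$-measurable. Since the $K_{ij}$ have disjoint supports, the likelihood factors over cells. Given $\mathcal F$, the signs are therefore independent, with means
$$\bar s_{ij}=\tanh\Big(\sum_tZ^t_{ij}\Big),\qquad Z^t_{ij}=\operatorname{artanh}(\theta K_{ij}(E^t)).$$
For each query,
$$\mathbb E\big[|\langle s-\bar s,\Gamma\rangle|\mid\mathcal F\big]\le\|\Gamma\|_2\le Cw^3/\sqrt n.\tag{13}$$

To bound the contribution of $\bar s$, define
$$W^t_{ij}=n^{-2}+n^{-1}\big(\mathbf 1\{i\text{ is marked in }E^t\}+\mathbf 1\{j\text{ is marked in }E^t\}\big).$$
By (11), all queries to seed $t$ simultaneously satisfy
$$|\langle\bar s,\Gamma\rangle|\le Cw^3\sum_{ij}W^t_{ij}\Big(\Big|\sum_{t'\ne t}Z^{t'}_{ij}\Big|+|Z^t_{ij}|\Big).\tag{14}$$

Given $s$, the variables $Z^{t'}_{ij}$ are independent across $t'$. Their means and second moments are $O(\theta^2\kappa)$, because $\mathbb E_GK_{ij}=0$ and $\operatorname{artanh}y=y+O(|y|^3)$ for $|y|\le1/2$. Thus the inner sum in (14) has conditional expected absolute value at most
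$$C\big(N\theta^2\kappa+\sqrt{N\theta^2\kappa}\big)\le C/\sqrt n .$$
Given $s$, this sum is independent of $W^t$. The expected number of marked labels is at most $4\cdot\frac32=6$, so $\mathbb E[\sum_{ij}W^t_{ij}\mid s]\le7$.

Finally, $Z^t$ has at most one nonzero entry, of absolute value at most one, and $W^t_{ij}\le3/n$. The right side of (14) consequently has expectation at most $Cw^3/\sqrt n$. Sum (14) over the $N$ seeds, sum (13) over the at most $N$ queries, and multiply by $\theta$. □

*Proof of Theorem 3.1(2).* Suppose a certificate makes $N_0<\infty$ expected reference calls, and put $N=\lfloor10N_0\rfloor+1$. Let $A$ be the event that it stops within $N$ calls and reports at most $\rho$. Then $\Pr_G(A)\ge3/4-1/10$, while $\Pr_{F_s}(A)\le\delta$ for every $s$.

Assume first that $N\theta^2\kappa\le1/n$. Lemma C.2 gives $\mathbb P(A)\ge1/2$. If the repair uniform of every seed $t$ exceeds $\eta_t$, the run under $F_s$ coincides with the unrepaired run. Since $\eta_t\le1/2$, Jensen's inequality conditional on $A$ yields
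$$\delta\ge\mathbb E\Big[\mathbf 1_A\prod_t(1-\eta_t)\Big]\ge\mathbb E\big[\mathbf 1_Ae^{-2\sum_t\eta_t}\big]\ge\tfrac12\exp\Big(-4\,\mathbb E\sum_t\eta_t\Big).$$
For $\delta\le1/4$, Lemma C.2 now gives $N\ge c\log(1/\delta)\sqrt n/(\theta w^3)$.

If the assumption fails, then $N\ge cn/(\theta^2w^2)$. In either case, (12) implies
$$N\ge c\min\Big\{\frac{nw^2}{\rho^2},\ \frac{\sqrt n\log(1/\delta)}{\rho w}\Big\}.\tag{15}$$
We have $\sqrt n/(\rho w)\asymp\Psi$ and $w^3\ge\rho/\sqrt n$. Both terms in (15) are therefore at least $c\Psi$.

If $n\ge\rho^{-1}\log^2(1/\delta)$, the first term is also at least
$$cn/\rho\ge c\sqrt n\,\rho^{-3/2}\log(1/\delta)\ge c\Psi\log(1/\delta).$$
Decreasing $\rho_0$ absorbs the rounding in $N$ and proves both assertions. □

## D Seed bounds

### D.1 Comparing the winner with every subset

*Proof of Proposition A.4(2).* Let $L=\lceil\max\{2,C_0\pi/\epsilon\}\rceil$, with $C_0$ a large absolute constant, and put $h=2/L$. Define
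$$z^k=\max(P,e^{1-kh}Q),\qquad 0\le k\le L.$$
Then $z^0=eQ$ and $z^L=P$. For $k<L$, a label $j$, and a label set $B$ not containing $j$, define an input by
$$z^{k,j,B}_i=\begin{cases}\max\{z^k_i,\ z^{k+1}_iz^k_j/z^{k+1}_j\},&i\in B,\\ z^k_i,&i\notin B.\end{cases}$$
Under $G$, label $j$ wins this input exactly when it wins $z^k$ and beats every member of $B$ at $z^{k+1}$.

Say that step $k$ *fails* on a seed if, for $j=X_{z^k}$, some such $B$ has
$$X_{z^{k,j,B}}\ne j\qquad\text{and}\qquad X_{z^{k+1}}\notin B.$$
Let $W$ count the failing steps. Call the seed *wild* if $W\ge2$ or the sequence $(X_{z^k})_k$ changes at least twice. Finitely many calls determine these events.

Under $G$, a failure at step $k$ means that two distinct labels beat $j$ at $z^{k+1}$: the new winner $i$, and some $i'\in B$. By Lemma A.2, this step is the unique switch and $(i,j)\in\mathcal A$. Hence $\Pr_G(\text{wild})=0$.

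Moreover, $z^{k+1}\le z^k\le e^hz^{k+1}$, so a failure confines $a_i-a_j$ and $a_{i'}-a_j$ to fixed intervals of length at most $h$. Since $P\le z^k\le e^2P$, all three labels have $a_l\le a_*+3$. Lemma A.3 gives
$$\Pr_G(W=1)\le CL\pi h^2\le\epsilon/12$$
when $C_0$ is large. The same lemma, without interval constraints, gives $\Pr_G(G_P\ne G_Q)\le C\pi$.

Now fix any sampler and put $B_j=\{i\ne j:g(i,j)>\mu_F(i,j)\}$. The marginal promise gives
$$\begin{aligned}\Pr_G(G_{z^k}=j,\ G_{z^{k+1}}\in B_j)&\le\Pr_G(G_{z^k}=j)-\Pr_G(G_{z^{k,j,B_j}}=j)\\&=\Pr_F(X_{z^k}=j)-\Pr_F(X_{z^{k,j,B_j}}=j)\\&\le\Pr_F(X_{z^k}=j,\ X_{z^{k+1}}\in B_j)+\Pr_F(X_{z^k}=j,\ k\text{ fails}).\end{aligned}$$
Sum over $j$ and $k$. A seed that is not wild has at most one switch, from $X_Q$ to $X_P$, and at most one failure. A wild seed contributes at most $2L$. Therefore
$$\sum_{i\ne j}(g(i,j)-\mu_F(i,j))_+\le\Pr_F(W=1)+2L\Pr_F(\text{wild}).$$
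The identity $|y|=y+2(-y)_+$ now gives
$$d_{\rm off}(F)\le2\Pr_F(W=1)+4L\Pr_F(\text{wild})+\Pr_F(X_P\ne X_Q)-\Pr_G(G_P\ne G_Q).$$

If $d_{\rm off}(F)>\epsilon$, then $\Pr_F(W=1)>\epsilon/6$, or $\Pr_F(\text{wild})>\epsilon/(12L)$, or the disagreement probabilities differ by more than $\epsilon/3$. Two frequency tests and Lemma A.1 with $m=1$ detect these cases. They use $O(L/\epsilon+\pi/\epsilon^2)=O(1/\epsilon+\pi/\epsilon^2)$ seeds. □

### D.2 A tilt with a quadratically small repair

Use the targets and marks of Appendix C. Let $S$ be a symmetric $n\times n$ matrix with zero diagonal and independent uniform signs above it. Its operator norm is at most $3\sqrt n$ with probability tending to one (Füredi & Komlós, 1981).

For $0<\theta\le1/12$ and distinct labels $i,j,k$, put
$$H(i,j,k)=\theta(S_{ij}+S_{ik}+S_{jk})-\tfrac1{12}(S_{ij}S_{ik}+S_{ij}S_{jk}+S_{ik}S_{jk}).$$
Let $H_S(E)=H(i,j,k)$ if the marked set is exactly $\{i,j,k\}$, and let it be zero if the number of marks is not three. Then $|H_S|\le1/2$.

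**Lemma D.1 (One-sided marginal bound).** *If $\|S\|\le3\sqrt n$ and $n\ge\theta^{-4}$, then every input $x$ and label $l$ with $x_l>0$ satisfy*
$$\mathbb E_G[H_S\mid G_x=l]\le\lambda:=C_2\theta^2,$$
*where $C_2$ is absolute.*

*Proof.* Let $f\in[0,C/n]^n$, fix a label $i$, and put $z=\sum_jS_{ij}f_j$. Expansion gives
$$\sum_{\substack{j<k\\ j,k\ne i}}f_jf_kH(i,j,k)=\theta z\sum_{j\ne i}f_j-\frac{z^2}{24}+O(n^{-1/2})\le C\theta^2.\tag{16}$$
Here the omitted diagonal terms are $O(1/n)$. The terms containing $S_{jk}$ are bilinear forms in $S$ with vectors of Euclidean norm $O(n^{-1/2})$, so they are $O(n^{-1/2})$. The last inequality follows by completing the square.

Condition on $G_x=l$ and on the winning time. This determines whether $l$ is marked. The other labels are marked independently, with odds $f_j\le e^{4/n}-1\le C/n$. Set $f_l=0$, and let $p_0\le1$ be the probability that none of the other labels is marked.

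If $l$ is marked, the conditional mean of $H_S$ is $p_0$ times the left side of (16) with $i=l$. Otherwise it is $p_0/3$ times the sum of these left sides over $i$, weighted by $f_i$. Both are at most $C\theta^2$. □

Take $\theta$ small enough that $\lambda\le1/2$. By Lemma D.1, the measure
$$m_S=(1-\lambda)(1+H_S)\Pr_G$$
satisfies $m_S(G_x=l)\le x_l$ for all $x,l$. In particular, its total mass is at most one.

Define $F_S$ to run the race with clocks drawn from this subprobability measure. With the remaining probability, it answers each input by inverse-CDF sampling with weights $x_l-m_S(G_x=l)$. The branch is chosen once per seed. This sampler is jointly measurable and satisfies (2).

*Proof of Theorem 4.1(2).* Keep $\rho,\delta,\theta$ fixed as $n\to\infty$, and put $\Xi_S=S_{G_{p^*},G_{q^*}}$. For fixed clocks, averaging over $S$ gives $\mathbb E_SH_S=0$ and
$$\mathbb E_S[H_S\Xi_S]=\theta\,\mathbf 1\{\text{exactly three labels are marked, including two distinct target winners}\}.$$
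For large $n$, this event has reference probability at least an absolute $c_3>0$. It occurs, for example, when the marks are two labels of $I_0\cup I_1$ with clocks in $[1,2]$ and one label of $J_0\cup J_1$ with clock in $[3,4]$.

For fixed clocks, $H_S$ and $H_S\Xi_S$ use only entries indexed by the marked labels and the target winners. Each label belongs to this set with probability at most $10/n$. The sets for two independent seeds therefore intersect with probability $O(1/n)$. When they are disjoint, the corresponding entries of $S$ are independent. It follows that $\mathbb E_GH_S$ and $\mathbb E_G[H_S\Xi_S]$ have variance $O(1/n)$ over $S$.

Thus, with probability tending to one,
$$\|S\|\le3\sqrt n,\qquad |\mathbb E_GH_S|\le\theta^2,\qquad \mathbb E_G[H_S\Xi_S]\ge c_3\theta/2.$$
Call such an $S$ *good*. Its repair branch has probability $O(\theta^2)$. Using the entries of $S$ as a test function on the target table gives
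$$2d(F_S)\ge c_3\theta/2-C\theta^2 .$$
Choose $\theta=16\rho/c_3$. For small $\rho_0$, every good $S$ has $d(F_S)\ge2\rho$.

Let $N=\lfloor\log(1/(2\delta))/(4\lambda)\rfloor$. This number does not depend on $n$. It has order $\rho^{-2}\log(1/\delta)$ and satisfies $(1-\lambda)^N\ge\sqrt{2\delta}$.

Suppose that, for infinitely many $n$, a certificate opens at most $N/4$ seeds in reference expectation. Let $A$ be the event that it reports at most $\rho$ after opening at most $N$ seeds. Then $\Pr_G(A)\ge1/2$. Restricting to the event that the first $N$ seeds use the race branch shows, for each good $S$, that
$$\delta\ge\Pr_{F_S}(A)\ge(1-\lambda)^N\,\mathbb E_G\Big[\mathbf 1_A\prod_{t\le N}(1+H_S(E^t))\Big].$$

The marked sets of the $N$ reference seeds are disjoint with probability $1-O(N^2/n)$. On that event, the product has mean one over $S$. It is always between $0$ and $(3/2)^N$, so matrices that are not good contribute $o(1)$. Averaging over $S$ gives
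$$\delta\ge\sqrt{2\delta}\,\big(1/2-o(1)\big),$$
which is false for $\delta\le1/4$ and large $n$. Hence $\mathcal S\ge N/4$ for all sufficiently large $n$. □
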